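# Kernel Packets Without State Spaces: A Complete Theory for Stationary Kernels on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel packets (KPs) make one-dimensional Gaussian process (GP) regression exact and fast by providing a basis in which few functions are non-zero at any point. Existing constructions start from a state space (SS) model, which leaves open whether KPs reach any further. We settle this question for continuous stationary kernels. KP bases of bounded overlap exist on all designs in every bounded interval if and only if the kernel is piecewise an exponential polynomial. This class contains the spherical, Wendland and tapered half-integer Matérn kernels, for which we obtain exact linear-time training and logarithmic-time prediction, however many points lie within the range. It is much larger than the SS class. If the breakpoints of the kernel have rank $r\ge2$ over the rationals and the interval is long enough, the worst-case state dimension on $n$ points is $\Theta(n^{1-1/r})$, even when the points may be visited in any order. A sum of $r$ triangular kernels attains this bound on equally spaced points, although each of its KPs has only three terms.

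## 1. Introduction

Direct GP regression on $n$ points takes cubic time. In one dimension this cost can be avoided when the process solves a linear stochastic differential equation (SDE). Ding, Tuo and Zou (2024) use the forward and backward SS models of such a process to construct KPs, which are short combinations of kernel functions supported on one small interval. They extend the construction to sums and products of SDE kernels, and obtain $O(n)$ training and $O(\log n)$ prediction. All their one-dimensional kernels, however, already have a finite-dimensional state.

In this work we ask how far that theory can be extended. Fast prediction uses only that a bounded number of basis functions are non-zero at each point. It does not need their supports to be connected. Once we keep the first property and drop the second, the admissible stationary kernels can be identified exactly. Our contributions are as follows.

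1. We prove that a continuous stationary kernel has KP bases of bounded overlap if and only if it is an exponential spline. The necessity part assumes neither smoothness of the kernel nor sparsity of the change of basis.
2. We identify the kernels that have SS models of bounded dimension after reordering the data. We also prove matching bounds $\Theta(n^{1-1/r})$ on the state dimension of exponential splines. The gap between KPs and SS models can therefore be almost linear in $n$.
3. We give exact inference algorithms for the whole class. Training takes $O(n)$ operations for one range and $O(n^{3/2})$ for two incommensurable ranges. Each posterior mean and variance then takes $O(\log n)$.

### 1.1 Literature review

The link between rational spectra and finite-dimensional Markov models goes back to Doob (1944), and underlies Kalman filtering for GP regression (Hartikainen and Särkkä, 2010). Paltorp et al. (2026) develop linear-time algorithms from the semiseparable structure of SDE kernels. Loper et al. (2021) treat general stationary kernels by SS approximation, whereas we study exact representations. Langrené, Warin and Gruet (2025) obtain exact matrix–vector products for half-integer Matérn kernels and use them in iterative solvers.

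KPs were introduced by Chen, Ding and Tuo (2022) for half-integer Matérn kernels. They ruled out compactly supported KPs for the Gaussian kernel and the other Matérn kernels. They also noted that on a fixed interval, the zeros of a kernel with fixed compact support do not reduce the order of the cost. That paper and Ding, Tuo and Zou (2024) are the closest to ours.

Several of our tools are classical. The packets generalize the construction of B-splines by divided differences, and we select them as in the turnback method for sparse null bases (Berry et al., 1985). The triangular covariance was studied in continuous time by Kailath (1966) and Shepp (1971). The latter cuts the time axis into segments of one range and follows them in parallel, an idea that we reuse. Other borrowed arguments are credited where they occur.

## 2. Preliminaries

Let $y$ be a centered GP with kernel $K(t,t')=k(t-t')$. We assume the following throughout.

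**Condition 1.** The function $k:\mathbb R\to\mathbb R$ is continuous and even, and $K(\mathbf T,\mathbf T)$ is positive definite for every finite set $\mathbf T$.

A *design* is a set $\mathbf T=\{t_1<\dots<t_n\}$ in $\Omega=(0,L)$. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $k$ and $L$.

### 2.1 State space models

An *SS model of dimension $d$* on $\mathbf T$ consists of an ordering $\tau_1,\dots,\tau_n$ of $\mathbf T$ and a representation, in distribution,
$$z_i=F_iz_{i-1}+w_i,\qquad y(\tau_i)=H_iz_i .$$
Here $z_0=0$ and the $w_i\in\mathbb R^d$ are independent Gaussian vectors. The ordering and all matrices may depend on $\mathbf T$ in any way. Let $d(\mathbf T)$ be the least possible dimension, and let $d_n(L)$ be its maximum over designs of size $n$. Points can be skipped, so $d_n(L)$ is non-decreasing in $n$.

The *cut rank* of $X\subset\mathbf T$ is $\rho(X)=\operatorname{rank}K(X,\mathbf T\setminus X)$. The next fact is standard (Akaike, 1975).

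**Lemma 1.** *Fix an ordering, and let $\rho^*$ be the largest cut rank of a prefix. The least dimension of an SS model with this ordering is $\rho^*$ or $\rho^*+1$.*

*Proof.* The covariance between the first $i$ values and the rest factors through $z_i$, so $d\ge\rho^*$. Conversely, let $z_i$ consist of $y(\tau_i)$ and a basis of the span of $\mathbb E[y(\tau_j)\mid y(\tau_1),\dots,y(\tau_i)]$, $j>i$. The conditional mean of $z_i$ given the first $i-1$ values is linear in $z_{i-1}$, and the residuals are independent. ∎

### 2.2 Kernel functions with breakpoints

An *exponential polynomial* is a real solution of a homogeneous linear differential equation with constant coefficients. Its translates span a finite-dimensional space.

**Definition 2.** A point is a *breakpoint* if $k$ is not an exponential polynomial on any neighborhood of it. Let $\Sigma$ be the set of breakpoints. We call $k$ an *exponential spline* if $\Sigma_L=\Sigma\cap(-L,L)$ is finite for every $L$.

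The set $\Sigma$ is closed and symmetric. It contains $0$, since otherwise $K(\mathbf T,\mathbf T)$ would have bounded rank on a short interval. On each component of $\mathbb R\setminus\Sigma$, the kernel equals a single exponential polynomial, which we call a *piece*. Sums and products of exponential splines are exponential splines. Three families of examples are common.

- Stationary SDE kernels have $\Sigma=\{0\}$.
- The triangular, spherical and Wendland (1995) kernels with range $\alpha$ have $\Sigma=\{0,\pm\alpha\}$. So do half-integer Matérn kernels tapered by them (Furrer, Genton and Nychka, 2006).
- A stationary solution of the delay equation $dy(t)=[ay(t)+by(t-\alpha)]\,dt+dW(t)$ has $k'(t)=ak(t)+bk(t-\alpha)$ for $t>0$ (Küchler and Mensch, 1992). Evenness gives $k''=(a^2-b^2)k$ on $(0,\alpha)$, and integrating interval by interval gives $\Sigma\subset\alpha\mathbb Z$.

For an exponential spline, let $E$ be the span of all translates of the pieces used on $(-L,L)$, and put
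$$q=\dim E,\qquad r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Sigma_L .$$
The space $E$ is invariant under translation and reflection. The *delay graph* has vertex set $\Omega$, and joins distinct $t,t'$ when $t-t'\in\Sigma_L$. If $r\le1$, then $\Sigma_L\subset\beta\mathbb Z$ for some $\beta>0$, so each component has at most $\lceil L/\beta\rceil$ vertices.

### 2.3 Definition of kernel packets

**Definition 3.** Let $\mathbf A$ be an invertible $n\times n$ matrix. The functions $\boldsymbol\phi(\cdot)=\mathbf AK(\mathbf T,\cdot)$ form a *KP basis of overlap at most $C$* if $\boldsymbol\phi(t)$ has at most $C$ non-zero entries for every $t\in\Omega$. The *degree* of the basis is the largest number of non-zero entries in a row of $\mathbf A$.

The one-dimensional KP bases of Ding, Tuo and Zou (2024) have bounded overlap and degree. In addition, their supports are intervals, which we do not require.

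## 3. Kernel Packets for Exponential Splines

We first describe a single packet and then assemble a basis.

### 3.1 Kernel packets from the pieces of a kernel

Let $v(t)\in\mathbb R^q$ list the values of a basis of $E$. By translation invariance, $v(t)\ne0$. Suppose that points $t_j$ in a closed interval $I\subset\Omega$ satisfy $\sum_ja_jv(t_j)=0$. If $t\in\Omega$ and the interior of $t-I$ contains no breakpoint, then $s\mapsto k(t-s)$ agrees on $I$ with an element of $E$. Hence
$$\sum_ja_jk(t-t_j)=0\qquad\text{for all }t\in\Omega\setminus(\operatorname{int}I+\Sigma_L).\tag{1}$$
The packet is thus supported on one copy of $I$ for each breakpoint.

### 3.2 Algorithm and main theorem

**Algorithm 1** (transformation matrix $\mathbf A$). Start with $S=\emptyset$. For $i=1,\dots,n$:

1. If $v(t_i)\notin\operatorname{span}\{v(t_j):j\in S\}$, let row $i$ of $\mathbf A$ be the unit vector $e_i$. Add $i$ to $S$, and call $i$ *exceptional*.
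2. Otherwise write $v(t_i)=\sum_{j\in S}a_jv(t_j)$, and let row $i$ be $e_i-\sum_ja_je_j$. Let $j(i)$ be the least $j$ with $a_j\neq0$. Put $I_i=[t_{j(i)},t_i]$, and replace $j(i)$ by $i$ in $S$.

**Theorem 4 (Main Theorem).** *Under Condition 1, the following are equivalent.*

1. *For every $L$ there is a $C$ such that every design in $(0,L)$ has a KP basis of overlap at most $C$.*
2. *The kernel $k$ is an exponential spline.*

*In this case Algorithm 1 takes $O(q^3n)$ operations and gives a KP basis of degree at most $q+1$ and overlap at most $q(|\Sigma_L|+1)$.*

**Remark.** Statement 1 allows $\mathbf A$ to be dense and the supports to be arbitrary sets. It nevertheless fails for every other continuous kernel, including one made of infinitely many linear pieces on a bounded interval.

The proof is in Appendix A.

## 4. Kernel Packets versus State Space Models

### 4.1 The state dimension

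A breakpoint $\alpha$ ties each time $t$ to $t+\alpha$. With one range, sorting the data modulo $\alpha$ brings tied points together. With several ranges, the ties can form an $r$-dimensional grid, and every ordering must cut through it.

**Theorem 5.** *Let $k$ be an exponential spline, and fix $L$.*

*(a) If the components of the delay graph have bounded size, then $d_n(L)=O(1)$.*

*(b) Otherwise $r\ge2$, and $c\sqrt n\le d_n(L)\le Cn^{1-1/r}$.*

*(c) Suppose that $r\ge2$, and that $\Sigma_L$ contains rationally independent $\alpha_1,\dots,\alpha_r>0$ with $\alpha_1+\alpha_j\le L$ for $j\ge2$. Then $d_n(L)=\Theta(n^{1-1/r})$.*

*(d) In case (c), suppose also that for some $c_0>0$ and $\varepsilon\ge0$,*
$$\Big|\sum_j\gamma_j\alpha_j\Big|\ge c_0\|\gamma\|_\infty^{-(r-1+\varepsilon)}\qquad\text{for all }\gamma\in\mathbb Z^r\setminus\{0\}.\tag{2}$$
*Then the design $t_i=iL/(n+1)$ has $d(\mathbf T)\ge c\,n^{1-(1+\varepsilon)/r}$, where $c$ may also depend on $c_0$ and $\varepsilon$.*

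If $\Sigma$ is finite and $r\ge2$, part (c) applies whenever $L\ge2\max\Sigma$. By the Borel–Cantelli lemma, almost every $(\alpha_j)$ satisfies (2) for each $\varepsilon>0$. A basis of a real number field satisfies (2) with $\varepsilon=0$. Indeed, the norm of $\sum_j\gamma_j\alpha_j$ is a non-zero rational with bounded denominator, and its other $r-1$ conjugates are $O(\|\gamma\|_\infty)$.

These results lead to a classification of all kernels under Condition 1.

**Theorem 6.** *In each row, the representation exists for all designs in every bounded interval, with a bound depending only on $k$ and the interval, if and only if $k$ has the stated property.*

| Representation | Property of $k$ |
|---|---|
| SS model of bounded dimension, in time order | $\Sigma=\{0\}$ |
| SS model of bounded dimension, in some order | exponential spline whose non-zero breakpoints have rational ratios |
| KP basis of bounded overlap | exponential spline |

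The first row is essentially classical and is included for comparison. Theorems 5 and 6 are proved in Appendix C.

### 4.2 Combined kernels

We illustrate the results with a sum of $r\geq2$ triangular kernels on $\Omega=(0,3)$:
$$k(t)=\sum_{j=1}^r\Big(1-\frac{|t|}{\alpha_j}\Big)_+,\qquad\alpha_j=2^{(j-1)/r}.$$
Here $E=\operatorname{span}\{1,t\}$. The KPs are second divided differences on three consecutive points, and the overlap is at most $4r+4$ on every design. Each summand has an SS model of bounded dimension. By Theorem 5(d), their sum needs dimension $\Theta(n^{1-1/r})$ on equally spaced points. No bound of the form $O(n^{1-\delta})$, with a fixed $\delta>0$, therefore holds for all kernels with KP bases of degree three and bounded overlap.

For two ranges $\alpha_1,\alpha_2<L$, the answer is complete. The dimension $d_n(L)$ is $\Theta(\sqrt n)$ if $\alpha_1/\alpha_2$ is irrational and $\alpha_1+\alpha_2\le L$, and is bounded otherwise. Only the irrational case with $\alpha_1+\alpha_2>L$ needs comment. There every edge of the delay graph is a step of the rotation by $\alpha_1$ on a circle of length $\alpha_1+\alpha_2$, whose orbits leave $\Omega$ in bounded time. The same threshold appears in the periodicity theorem of Fine and Wilf (1965).

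## 5. Training and Prediction Algorithms

Suppose that $\mathbf Z$ contains the values of $y$ on $\mathbf T$ with independent Gaussian noise of variance $\sigma_y^2\ge0$. Take $\mathbf A$ from Algorithm 1, and put
$$\mathbf M=\mathbf A\,[K(\mathbf T,\mathbf T)+\sigma_y^2\mathbf I]\,\mathbf A^\top .$$
Since $\det\mathbf A=1$, the usual GP formulas become
$$\begin{aligned}
\mathbb E[y(t)\mid\mathbf Z]&=\boldsymbol\phi(t)^\top\mathbf M^{-1}\mathbf{AZ},\\
\operatorname{Var}[y(t)\mid\mathbf Z]&=k(0)-\boldsymbol\phi(t)^\top\mathbf M^{-1}\boldsymbol\phi(t),\\
-2\log p(\mathbf Z)&=\log\det\mathbf M+(\mathbf{AZ})^\top\mathbf M^{-1}\mathbf{AZ}+n\log2\pi .
\end{aligned}\tag{3}$$
The matrix $\mathbf M$ has $O(n)$ non-zero entries but is not banded. We factor it in an order determined by the breakpoints. Costs below count exact arithmetic operations, comparisons and evaluations of elementary functions.

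**Theorem 7.** *Let $k$ be an exponential spline and let $\mathbf T$ be sorted. Training, including the log-likelihood, takes $O(n)$ operations if the delay graph has components of bounded size, and in particular if $r\le1$. Otherwise a randomized algorithm, whose output is always exact, takes $O(n^{3-3/r})$ expected operations. After training, the posterior mean and variance at any $t\in\Omega$ take $O(\log n)$ operations.*

For a Wendland kernel with fixed range on an equally spaced design, the covariance matrix has bandwidth $\Theta(n)$. Banded Cholesky factorization then costs $\Theta(n^3)$, while Theorem 7 gives $O(n)$. The proof is in Appendix B.

## 6. Conclusion

Exponential splines are the exact limit of the KP construction for continuous stationary kernels on the line. Within this class, SS models depend on the arithmetic of the breakpoints, while KP bases always exist.

Our lower bounds concern exact SS models, and are not running-time bounds for arbitrary algorithms. We have not studied rounding errors. Two questions remain open: the order of $d_n(L)$ when $r\ge3$ and the interval is too short for Theorem 5(c), and whether sparsity of $\mathbf A$ and $\boldsymbol\phi(\mathbf T)$ alone forces $k$ to be an exponential spline.

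## Appendix A. Technical Details for the Main Theorem

We use one elementary fact repeatedly. Let $E'$ be a translation-invariant function space of finite dimension $q'$. Translation by $h$ is invertible on $E'$, so its characteristic polynomial gives a recurrence
$$\sum_{l=0}^{q'}p_lf(t+lh)=0\quad(f\in E',\ t\in\mathbb R),\qquad p_0p_{q'}\ne0.\tag{4}$$

### A.1 Sufficiency

In Algorithm 1, the vectors $v(t_j)$ with $j\in S$ remain independent. Hence $|S|\le q$, and at most $q$ indices are exceptional. The matrix $\mathbf A$ is unit lower triangular, with at most $q+1$ non-zero entries per row. Each step costs $O(q^3)$.

The indices $j(i)$ are distinct, and $j(i)$ belongs to $S$ after each of the steps $j(i),\dots,i-1$. Thus each gap $(t_l,t_{l+1})$ lies in at most $q$ of the intervals $I_i$. It follows that a point is interior to at most $q$ of these intervals, and belongs to at most $q+1$. By (1), the overlap is at most $q|\Sigma_L|+q$. ∎

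### A.2 Necessity

Assume statement 1. By stationarity, every bounded interval $J$ has an integer $C=C(J)$ with the following property: each design in $[-1,1]$ has a basis with at most $C$ functions non-zero at any point of $J$.

**Step 1: $\Sigma$ is nowhere dense.** Fix $x_0\in\mathbb R$ and $0<\epsilon<1$, and let $J=(x_0-\epsilon,x_0+\epsilon)$. Choose $C+1$ disjoint open intervals in $(-\epsilon,\epsilon)$, and take a design $u$ with one point in each. The zero sets of its $C+1$ basis functions are closed and cover $J$. One of them therefore contains an open interval $I\subset J$ with rational endpoints. The translates $k(\cdot-u_j)$ are linearly dependent on $I$.

For fixed $I$, this dependence is a closed condition on $u$, as one sees by normalizing the coefficients. By Baire's theorem, some $I$ works for all $u$ in an open box.

For this $I$, let $s\le C+1$ be minimal such that dependence holds throughout a product $U_1\times\dots\times U_s$ of open subintervals of $(-\epsilon,\epsilon)$. By minimality, some $(u_2,\dots,u_s)\in U_2\times\dots\times U_s$ gives independent translates on $I$. Their span $V$ has dimension at most $C$, and contains $k(\cdot-u)|_I$ for every $u\in U_1$.

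We finish with the usual argument for translation-invariant spaces (cf. Anselone and Korevaar, 1964). Let $k_\eta$ be a smooth mollification of $k$ at a small scale $\eta$, and let $u_0$ be the midpoint of $U_1$. Then $k_\eta(\cdot-u)|_I\in V$ for $u$ near $u_0$, and the same holds for its derivatives in $u$. Hence $P_\eta(\partial)k_\eta=0$ on $I-u_0$ for a polynomial $P_\eta$ of degree at most $C$ with unit coefficient vector.

Letting $\eta\to0$ along a subsequence gives $P(\partial)k=0$ in distributions, with $P\ne0$. So $k$ is an exponential polynomial on $I-u_0\subset(x_0-2\epsilon,x_0+2\epsilon)$.

**Step 2: some basis function has few terms and small support.** Suppose, for a contradiction, that the set $\Sigma'$ of accumulation points of $\Sigma$ is non-empty. It is closed and nowhere dense, so there are $\alpha^*\in\Sigma'$ and $0<\delta<1$ with
$$[\alpha^*-\delta,\alpha^*)\cap\Sigma'=\emptyset.\tag{5}$$
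Let $J$ be a bounded interval containing $[-1,2]$ and $[\alpha^*-1,\alpha^*+2]$, and let $C=C(J)$. For each $n$, Step 1 lets us choose $h\in[\delta/(2n),\delta/n]$ with $h,2h,\dots,nh\notin\Sigma$. Take the design $t_i=ih$ and a basis of overlap at most $C$ on $J$.

Fix $i$. On a small open interval $N\ni t_i$, all translates except $k(\cdot-t_i)$ are exponential polynomials. Since $0\in\Sigma$, a basis function that uses $t_i$ cannot vanish identically on $N$.

Choose a point of $N$ at which the number of non-zero basis functions is largest. On a subinterval around it these functions stay non-zero, so all others vanish there. The $n$ translates thus span at most $C$ dimensions on that subinterval. By analyticity, the $n-1$ translates other than $k(\cdot-t_i)$ span at most $C$ dimensions on all of $N$.

The whole space therefore has dimension at most $C+1$ on $N$, and its elements are determined there by their values at $C+1$ suitable points. At most $C$ basis functions are non-zero at each of these points. Hence at most $C(C+1)$ basis functions use $t_i$.

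Averaged over the basis, the number of terms is consequently at most $C(C+1)$, and the measure of $\{\phi\ne0\}\cap J$ is at most $C|J|/n$. By Markov's inequality, some basis function $\phi$ has at most $3C(C+1)$ terms and satisfies
$$|\{\phi\ne0\}\cap J|\le C'h,\qquad C'=6C|J|/\delta.\tag{6}$$

**Step 3: each breakpoint near $\alpha^*$ contributes measure $h$.** Translate $\phi$ so that its leftmost center is $0$. This gives
$$\psi(x)=\sum_{j=1}^sa_jk(x-b_j),\qquad a_j\neq0,\quad0=b_1<\dots<b_s\le\delta,\quad b_j\in h\mathbb Z .$$
Pass to a subsequence of $n$ along which $s$ is fixed and each $b_j$ converges to a limit $u_j$.

By (5), $\alpha^*$ has a punctured neighborhood $N^*$, of radius at most one, such that $N^*-u_j$ avoids $\Sigma$ whenever $u_j>0$. The set $N^*$ contains infinitely many breakpoints. Fix $m>C'$ disjoint compact intervals in $N^*$, each with a breakpoint in its interior.

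Let $Y$ be one of these intervals, with interior breakpoint $\alpha$. By Step 1, there is an interval $[x_1,x_2]\subset Y\setminus\Sigma$ with $x_1<x_2<\alpha$. Let $g$ be the piece of $k$ there. Since $\alpha$ is a breakpoint, $k-g$ is non-zero throughout some open subinterval of $Y$ to the right of $x_2$.

For large $n$, each term with $u_j>0$ equals, on $Y$, a multiple of a translate of a fixed piece. So on $Y$,
$$\psi(x)=f(x)+\sum_{j:\,u_j=0}a_j\,(k-g)(x-b_j),\tag{7}$$
where $f$ lies in a finite-dimensional translation-invariant space $E'$ that does not depend on $n$.

We claim that, for large $n$, every coset $\Lambda$ of $h\mathbb Z$ contains a point of $Y$ at which $\psi\ne0$. Suppose that $\psi=0$ on $\Lambda\cap Y$. For large $n$, the sum in (7) vanishes on the right half of $[x_1,x_2]$, and that half contains at least $\dim E'$ consecutive points of $\Lambda$. By (4), $f=0$ on all of $\Lambda$.

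Let $x$ be the first point of $\Lambda\cap Y$ beyond $x_2$ with $(k-g)(x)\neq0$. It exists once $h$ is small. If $j\ge2$ and $u_j=0$, then $x-b_j\in\Lambda\cap[x_1,x)$, where $k-g$ vanishes. Thus $\psi(x)=a_1(k-g)(x)\ne0$, which proves the claim.

Integrating over the cosets gives $|\{\psi\ne0\}\cap Y|\ge h$. After translating back, all $m$ intervals lie in $J$. Hence $|\{\phi\ne0\}\cap J|\ge mh>C'h$, contradicting (6). So $\Sigma$ has no accumulation point. ∎

## Appendix B. Technical Details for Training and Prediction

Define a graph $G$ on $\{1,\dots,n\}$ by joining $i$ and $j$ if either is exceptional, or if
$$(I_i+\Sigma_L)\cap(I_j+\Sigma_L)\cap\Omega\ne\emptyset .$$
The off-diagonal non-zero entries of $\mathbf A$ lie on edges of $G$. By (1), so do those of $\mathbf M$ and of every matrix $\boldsymbol\phi(t)\boldsymbol\phi(t)^\top$. Each point lies in $O(1)$ of the intervals $I_i+\alpha$, $\alpha\in\Sigma_L$. Hence $G$ has $O(n)$ edges, and a sweep through the merged lists $\mathbf T+\alpha$ builds $G$ and $\mathbf M$ in $O(n)$ operations.

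The *front* of a vertex set $X$ is the set of its neighbors outside $X$.

**Lemma 8.** *If the delay graph has components of bounded size, then in $O(n)$ operations one can order $G$ so that every prefix has a front of size $O(1)$.*

*Proof.* Let $N$ bound the component sizes, and let $\pi(t)$ be the least point in the component of $t$. Up to translation by $t$, this component depends only on which of the points $t+\gamma$ lie in $\Omega$, where $\gamma$ runs over sums of at most $N$ elements of $\Sigma_L$. Thus, after finitely many points are removed from $\Omega$, the map $\pi$ is a translation on each remaining interval.

Put last the $O(1)$ indices that are exceptional or whose interval contains a removed point. Sort the others by the right endpoint of $\pi(I_i)$. This amounts to merging $O(1)$ sorted lists.

If two sorted indices are adjacent in $G$, their intervals meet a common component of the delay graph, so their images under $\pi$ intersect. Consider a prefix of the sorted indices whose last right endpoint is $x$. Every sorted index $j$ in its front has $x\in\pi(I_j)$. There are at most $N(q+1)$ such indices. ∎

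The next lemma adapts the ball-growing construction of geometric separators (see Har-Peled, 2011).

**Lemma 9.** *Let $r\ge2$ and $\kappa=1/(6\cdot4^r)$. Every set of $\nu$ vertices of $G$ has a partition $V_0,V_1,V_2$ with no edge between $V_1$ and $V_2$, such that*
$$|V_0|=O(\nu^{1-1/r}),\qquad|V_1|,|V_2|\le(1-\kappa)\nu .$$
*It can be found in $O(\nu\log^2\nu)$ expected operations.*

*Proof.* We may assume that $\nu$ is large. Let $\beta_1,\dots,\beta_r$ be a basis of the group generated by $\Sigma_L$. For integers $u\ge1$, put
$$B_u=\Big\{\sum_j\gamma_j\beta_j:\gamma\in\mathbb Z^r,\ \|\gamma\|_\infty\le bu\Big\},\qquad Q(x,u,\delta)=x+B_u+[-\delta,\delta],$$
where the integer $b$ is fixed so that $\Sigma_L-\Sigma_L\subset B_1$. Any interval of length $4L$ contains $O(u^{r-1})$ points of $B_u$, since $\gamma_1,\dots,\gamma_{r-1}$ leave $O(1)$ choices for $\gamma_r$. Let $\mu(Q)$ count the given vertices $i$ with $t_i\in Q$, and let $\ell=\lceil\nu^{1/r}\rceil$.

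Let $\delta_0$ be the least $\delta$ for which some $Q(x_0,\ell,\delta)$ has $\mu\ge\kappa\nu$. The minimum is attained, because there are finitely many ways to choose the points and their shifts in $B_\ell$. It is positive, because $\mu(Q(x_0,\ell,0))=O(\ell^{r-1})<\kappa\nu$.

Choose $x$ uniformly among the $\nu$ points, and let $\delta$ be least with $\mu(Q(x,2\ell,\delta))\ge\kappa\nu$. With probability at least $\kappa$, we have $x\in Q(x_0,\ell,\delta_0)$. In that case $Q(x_0,\ell,\delta_0)\subset Q(x,2\ell,2\delta_0)$, so $\delta\le2\delta_0$. The set $Q(x,4\ell,\delta)$ is then covered by $3\cdot4^r$ sets of the form $Q(\cdot,\ell,2\delta_0/3)$, each with $\mu<\kappa\nu$. Hence
$$\mu(Q(x,4\ell,\delta))\le\nu/2 .$$
Repeat the choice of $x$ until this inequality holds.

Write $Q_u=Q(x,u,\delta)$. Some integer $u\in[2\ell,4\ell)$ has $\mu(Q_{u+1}\setminus Q_u)\le\nu/\ell$. Let $V_0$ consist of the exceptional vertices, those with $t_i\in Q_{u+1}\setminus Q_u$, and those whose interval contains a boundary point of $Q_u$ or $Q_{u+1}$. There are $O(\ell^{r-1})$ such boundary points in $\Omega$, so $|V_0|=O(\nu/\ell+\ell^{r-1})$.

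Every remaining interval lies inside $Q_u$ or outside $Q_{u+1}$. These two cases define $V_1$ and $V_2$. They are not adjacent, because $Q_u+B_1=Q_{u+1}$. Their sizes are at most $\nu/2$ and $(1-\kappa)\nu$.

Finally, the lists $B_u\cap[-2L,2L]$, $u\le4\ell$, have total length $O(\nu)$. After they are sorted, binary search gives the distance from $t_i-x$ to any $B_u$. The distances for $u=2\ell$ determine $\delta$. A further binary search over $u$ finds the first $Q_u$ containing $t_i$, if there is one. Each trial therefore costs $O(\nu\log^2\nu)$. ∎

**Proof of Theorem 7.** We use two results on positive definite matrices whose pattern is contained in a graph.

- Suppose that every subgraph on $\nu$ vertices has a separator of size $O(\nu^\theta)$, with $1/2\le\theta<1$, whose two sides each contain at most a fixed fraction less than one of the vertices. Then nested dissection gives an ordering in which Cholesky factorization takes $O(n^{3\theta})$ operations (Lipton, Rose and Tarjan, 1979).
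- The entries of the inverse on the diagonal and on the edges of the graph can be computed at the same order of cost as the factorization (Erisman and Tinney, 1975).

In the ordering of Lemma 8, the non-zero entries below the diagonal in column $i$ of the Cholesky factor lie in the front of the first $i$ vertices. Factorization thus takes $O(n)$ operations. Otherwise, Lemma 9 and nested dissection give $O(n^{3-3/r})$. This absorbs the expected $O(n\log^3n)$ cost of finding the separators.

The factor gives $\log\det\mathbf M$, the vector $\mathbf M^{-1}\mathbf{AZ}$, and the entries of $\mathbf M^{-1}$ on the diagonal and on $G$. For each gap of the design, store the intervals $I_i$ that cover it. Given $t$, locating the points $t-\alpha$, $\alpha\in\Sigma_L$, identifies the $O(1)$ possibly non-zero entries of $\boldsymbol\phi(t)$ in $O(\log n)$ operations. The indices of the non-zero entries are pairwise adjacent in $G$, so (3) uses only stored quantities. ∎

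## Appendix C. Technical Details for State Space Models

Write $\mathbf K=K(\mathbf T,\mathbf T)$. For $X\subset\mathbf T$, let $\chi$ be its indicator, let $\Pi=\operatorname{diag}(\chi)$, and write $[\Pi,\mathbf K]=\Pi\mathbf K-\mathbf K\Pi$. This commutator consists of the two off-diagonal blocks of $\mathbf K$, with opposite signs. Hence
$$\operatorname{rank}[\Pi,\mathbf K]=2\rho(X).\tag{8}$$

### C.1 Upper bounds in Theorem 5

Take $\sigma_y=0$, so that $\mathbf K=\mathbf A^{-1}\mathbf M\mathbf A^{-\top}$. Suppose that $X$ has a front of size $s$ in $G$. The commutators of $\Pi$ with $\mathbf A$, $\mathbf M$ and $\mathbf A^\top$ then have rank at most $2s$. Since $[\Pi,\mathbf A^{-1}]=-\mathbf A^{-1}[\Pi,\mathbf A]\mathbf A^{-1}$, the product rule and (8) give $\rho(X)\le3s$. Part (a) follows from Lemmas 1 and 8.

For $r\ge2$, apply Lemma 9 recursively, listing $V_1$, then $V_2$, then $V_0$. Every prefix has a front of size
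$$O\Big(\sum_{j\ge0}\big((1-\kappa)^jn\big)^{1-1/r}\Big)=O(n^{1-1/r}).$$
This gives the upper bounds in (b) and (c). ∎

### C.2 A lower bound on cut ranks

Suppose that the points of $\mathbf T$ are at least $h$ apart. Call $x\in\mathbf T$ *inner* if $x+lh\in\mathbf T$ for all integers $|l|\le q$. A *link* is a pair $(x,x')$ of inner points with
$$\alpha-h\le x'-x<\alpha\qquad\text{for some }\alpha\in\Sigma_L .$$
In particular, neighboring inner points form a link with $\alpha=0$. A pair is *split* if $\chi(x)\ne\chi(x')$.

**Lemma 10.** *There are $h_0,c>0$ such that, for every such design with $h\le h_0$ and every $X$, the rank $\rho(X)$ is at least $c$ times the number of split links.*

*Proof.* Take $p_0,\dots,p_q$ from (4) for the space $E$. Index a matrix $W$ by the points $s$ with $s,s+h,\dots,s+qh\in\mathbf T$, and put
$$W(s,s')=\sum_{l,l'=0}^qp_lp_{l'}\,\big[\chi(s+lh)-\chi(s'+l'h)\big]\,k\big(s'-s+(l'-l)h\big).\tag{9}$$
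This matrix has the form $P[\Pi,\mathbf K]P^\top$, so its rank is at most $2\rho(X)$.

The sum (9) vanishes if $k$ is replaced by an element of $E$. For the terms with $\chi(s+lh)$, sum over $l'$ first and use (4). For the other terms, sum over $l$ first and use reflection invariance. Thus $W(s,s')=0$ unless $s'-s$ is within $qh$ of $\Sigma_L$. Every row and column therefore has at most $b=(2q+1)|\Sigma_L|$ non-zero entries.

Let $k_-$ and $k_+$ be the pieces to the left and right of $\alpha\in\Sigma_L$. They are distinct analytic functions. Choose $h_0$ so that, for each $\alpha$, the difference $k_--k_+$ has no zero in $[\alpha-h_0,\alpha)$ and no other breakpoint lies within $2qh_0$ of $\alpha$.

Let $(x,x')$ be a link for $\alpha$, and put $s=x-qh$ and $s'=x'$. In (9), we may replace $k$ by $k-k_+$. All arguments lie in $[\alpha,\alpha+2qh)$, where this function vanishes, except the one with $(l,l')=(q,0)$. Therefore
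$$W(x-qh,x')=p_0p_q\,[\chi(x)-\chi(x')]\,(k_--k_+)(x'-x).$$
Each split link thus gives its own non-zero entry of $W$.

Select a non-zero entry, then delete every row that is non-zero in its column and every column that is non-zero in its row. This removes at most $2b^2$ non-zero entries. Repeating the step produces a non-singular diagonal submatrix. Its size is at least the number of split links divided by $2b^2$. ∎

Call $X$ *balanced* if it contains between one third and two thirds of $\mathbf T$. Every ordering of at least two points has a balanced prefix. By Lemma 1, it suffices to bound $\rho(X)$ from below for all balanced $X$.

### C.3 Lower bounds in Theorem 5(b) and (c)

Put $D=2$ in case (b) and $D=r$ in case (c). For a large integer $\ell$, we construct disjoint non-empty sets $U_\gamma\subset\Omega$, indexed by $\gamma\in\{1,\dots,\ell\}^{D-1}$. Each will have bounded size and be connected in the delay graph. Sets with neighboring indices will be joined by an edge.

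In case (b), the delay graph has bounded degree and components of unbounded size. It therefore contains a path with $\ell$ vertices, which we take as singletons.

In case (c), choose $x$ outside the group generated by the $\alpha_j$, and put
$$U_\gamma=\Omega\cap\Big(x+\sum_{j=2}^r\gamma_j\alpha_j+\alpha_1\mathbb Z\Big).$$
These are disjoint paths with at most $\lceil L/\alpha_1\rceil$ vertices. Each has a point in $(0,\alpha_1)$. Since $\alpha_1+\alpha_j\le L$, adding $\alpha_j$ to this point gives a point of $U_{\gamma+e_j}$.

Let $U=\bigcup_\gamma U_\gamma$, and take the design
$$\mathbf T=\{u+ih:u\in U,\ -q\le i\le\ell+q\}.$$
Choose $h\le h_0$ so small that these points lie in $\Omega$ and are at least $h$ apart. Then $|\mathbf T|=\Theta(\ell^D)$.

Form a graph on the points with $1\le i\le\ell$. Join $u+ih$ to $u+(i-1)h$ when $i\geq2$, and to $u'+ih$ when $u,u'$ are adjacent in the delay graph. An edge of the first kind is a link. If an edge of the second kind is split, then so is one of the links
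$$(u+ih,\ u'+(i-1)h),\qquad(u'+ih,\ u'+(i-1)h).$$
Each link is used in this way $O(1)$ times. By Lemma 10, $\rho(X)$ is at least a constant times the number of split edges.

We count these edges by the standard routing argument for grids (Leighton, 1992). The cells $U_\gamma+ih$ form a $D$-dimensional grid of side $\ell$. A balanced $X$ splits at least $c\ell^{2D}$ pairs of vertices. Connect each pair by a path that moves through the cells, correcting one coordinate at a time. Each cell, and hence each edge, is used by $O(\ell^{D+1})$ paths. Every path contains a split edge, so
$$\rho(X)\ge c\,\ell^{D-1}.$$
Monotonicity of $d_n(L)$ now gives $d_n(L)\ge cn^{1-1/D}$. ∎

### C.4 Proof of Theorem 5(d)

Let $n$ be large, let $h=L/(n+1)$, and let $X$ be balanced. Put $R=\rho(X)+1$. Extend $\chi$ to $\Omega$ by $\chi(t)=\chi(t_i)$ on $[t_i,t_i+h)$ and $\chi(t)=\chi(t_1)$ on $(0,h)$.

All but $O(1)$ design points are inner. By Lemma 10, $\chi$ has $O(R)$ jumps. Moreover, $\chi(t_i)\ne\chi(t_{i+a})$ for only $O(R)$ indices $i$ when $a=\lceil\alpha_j/h\rceil-1$. If $t\in[t_i,t_i+h)$, then $t+\alpha_j$ lies in the cell of $t_{i+a}$ or of $t_{i+a+1}$. Consequently
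$$\int_0^{L-\alpha_j}|\chi(t+\alpha_j)-\chi(t)|\,dt=O(Rh),\qquad j=1,\dots,r.\tag{10}$$

Let $f$ be the $\alpha_1$-periodic extension of $\chi|_{(0,\alpha_1]}$. By (10) with $j=1$, we have $\int_\Omega|f-\chi|=O(Rh)$. On the circle $\mathbb R/\alpha_1\mathbb Z$, define the subadditive function
$$\Delta(u)=\int_0^{\alpha_1}|f(t+u)-f(t)|\,dt .$$
The bound on the jumps gives $\Delta(u)=O(R|u|)$. For $j\geq2$, (10) and $\alpha_1+\alpha_j\le L$ give $\Delta(\alpha_j)=O(Rh)$. With $\ell=\lceil n^{1/r}\rceil$, it follows that $\Delta=O(Rh\ell)$ on the compact set
$$Y=\Big\{\sum_{j=2}^r\gamma_j\alpha_j+u:\ \gamma_j\in\{0,\dots,\ell-1\},\ 0\le u\le\ell h\Big\}\pmod{\alpha_1}.$$
By (2), the $\ell^{r-1}$ points with $u=0$ are at least $c\ell^{-(r-1+\varepsilon)}$ apart. Also $\ell h\ge c\ell^{-(r-1)}$. Hence $|Y|\ge c\ell^{-\varepsilon}$.

Raikov's (1939) inequality states that non-empty compact subsets of this circle satisfy $|Y_1+Y_2|\ge\min(\alpha_1,|Y_1|+|Y_2|)$. A sum of $O(\ell^\varepsilon)$ copies of $Y$ therefore has full measure. Being compact, it is the whole circle. Thus
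$$\sup_u\Delta(u)=O(Rh\ell^{1+\varepsilon}).\tag{11}$$

If $Rh$ exceeds a sufficiently small constant, then $R\ge cn$ and we are done. Otherwise, since $X$ is balanced and $\int_\Omega|f-\chi|=O(Rh)$, the function $f$ takes each of the values $0$ and $1$ on a set of measure at least $c$ per period. Then
$$\int_0^{\alpha_1}\Delta(u)\,du=2\,|\{f=0\}|\,|\{f=1\}|\ge2c^2,$$
where the sets are measured on the circle. Comparing with (11) gives $R\ge cn\ell^{-1-\varepsilon}$. Since $d(\mathbf T)\ge1$, Lemma 1 yields $d(\mathbf T)\ge cn^{1-(1+\varepsilon)/r}$. ∎

### C.5 Proof of Theorem 6

The last lemma uses the minimal-span bases of coding theory (Kschischang and Sorokine, 1995). It assumes only Condition 1.

**Lemma 11.** *If $d_n(L)\le d$ for all $n$, then every design in $\Omega$ has a KP basis of overlap at most $2d+1$.*

*Proof.* Fix $\mathbf T$. The overlap bound at $t$ says that every product of $2d+2$ distinct entries of $\mathbf AK(\mathbf T,t)$ vanishes. These products are polynomials of degree $2d+2$ in $\mathbf A$, so they span a finite-dimensional space as $t$ varies. Hence there is a finite set $Y$, with $\mathbf T\subset Y\subset\Omega$, such that the bound on $Y$ implies the bound on $\Omega$.

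Order $Y$ so that all prefix cut ranks are at most $d$. The functions $K(\cdot,t)$, $t\in\mathbf T$, restricted to $Y$, span a space $V$ of dimension $n$. Choose a basis of $V$ that minimizes the total distance between first and last non-zero positions. The first positions are distinct, since otherwise one vector could be shortened by subtracting a multiple of another. The last positions are distinct for the same reason.

For a prefix $X$, the basis vectors supported in $X$ therefore span all elements of $V$ supported in $X$. This subspace has dimension at least $|\mathbf T\cap X|-d$, by the bound on the cut rank. Similarly, at least $|\mathbf T\setminus X|-d$ basis vectors are supported outside $X$. So at most $2d$ are non-zero on both sides. At most one more ends at the last point of $X$, which gives overlap at most $2d+1$ at that point. ∎

The third row of Theorem 6 is Theorem 4. In either of the first two rows, bounded dimension forces $k$ to be an exponential spline, by Lemma 11 and Theorem 4.

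For the second row, rational ratios give $r\le1$ for every $L$, so Theorem 5(a) applies. Conversely, suppose that two positive breakpoints $\alpha_1,\alpha_2$ have an irrational ratio, and take $L\ge\alpha_1+\alpha_2$. The sets $U_\gamma$ built from them as in Section C.3 show that the delay graph has components of unbounded size. Theorem 5(b) then gives $d_n(L)\ge c\sqrt n$.

For the first row, suppose that $\Sigma=\{0\}$. A prefix cut in time order involves only one piece of $k$, so it has rank at most $q$. Conversely, suppose that $\alpha>0$ is a breakpoint. On equally spaced points in $(0,3\alpha)$, the cut at the midpoint splits at least $cn$ links. By Lemma 10, its rank is unbounded. ∎
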